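\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\gS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{The Memory Complexity of Uniformity Testing:\\a Flow Network Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
While the number of samples needed to test whether a distribution over $n$ symbols is uniform or $\eps$-far from uniform is well understood, the amount of memory needed is not. Berg, Ordentlich and Shayevitz showed that a finite-state machine reading an unlimited stream of samples can solve this problem with $O(n\log n/\eps)$ states, and that it needs $\Omega(n+1/\eps)$. In this paper, we close this gap: the answer is $\Theta(n+\sqrt{n}/\eps)$, for both deterministic and randomized machines. For randomized machines we also determine the dependence on the probability of error $\delta$, which is $\Theta\big(n+(\sqrt{n\log(1/\delta)}+\log(1/\delta))/\eps\big)$. Our approach comes from the description of Generative Flow Networks as recurrent Markov chains. We treat a tester as a flow network with two terminating states, and we cut its trajectories at a random set of states. This shows that its decision can be sharply curved in only a few directions of the probability simplex.
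\end{abstract}

\section{Introduction}
\label{sec:introduction}
Deciding from independent samples whether a distribution $p$ over $[n]=\{1,\dots,n\}$ is uniform, or at total variation distance at least $\eps$ from uniform, is one of the basic problems of distribution testing \citep{goldreich2000}. Testing equality to any other fixed distribution reduces to it \citep{goldreich2016}, and its sample complexity is known up to constants in all parameters \citep{paninski2008,diakonikolas2018}. When data is abundant though, the scarce resource may be memory. The classical model for this regime is due to \citet{hellman1970}. A machine with finitely many states updates its state after each sample, using a rule that does not depend on time, and is judged by its probability of error in the long run.

\citet{berg2022} asked how many states such a machine needs in order to test uniformity. For a constant probability of error, they proved an upper bound of $O(n\log n/\eps)$ and a lower bound of $\Omega(n+1/\eps)$, leaving open whether the costs of a large alphabet and of a fine precision add up or multiply (see \citealp{berg2024}, for a survey of the area). These are the best bounds we are aware of. We show that the correct order is $n+\sqrt n/\eps$, so that neither bound is tight. For example at $\eps=1/n$, the known bounds are $n$ and $n^2\log n$, and the answer is $n^{3/2}$.

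Our starting point comes from generative modeling. \citet{deleu2023} observed that a Generative Flow Network (GFlowNet; \citealp{bengio2021}), which is a sampler that terminates, becomes a recurrent Markov chain once its end is connected back to its start. Its flow is then an invariant measure, and its output distribution is the flow returning to the initial state. In this work, we apply this correspondence to testers. For the upper bound, we connect many weak terminating tests so that their evidence multiplies along the flow. For the lower bound, we wrap an arbitrary tester around, and bound the influence of each state by a terminating probability of the reversed chain. The fact that these probabilities sum to one is what limits the power of the machine.

\section{Finite-Memory Testers}
\label{sec:testers}
In this section, we define the problem, state our main result, and collect the facts about flows that we need. We write $u$ for the uniform distribution over $[n]$, and we say that $p$ is \emph{$\eps$-far} if $\TV(p,u)=\frac12\|p-u\|_1\ge\eps$. Logarithms are natural.

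\subsection{Uniformity testing with finitely many states}
A \emph{machine} consists of a finite state space $\gS$, an initial state $s_0$, a set of accepting states $U\subseteq\gS$, and a Markov kernel $K_i$ over $\gS$ for each symbol $i\in[n]$. Upon reading $i$ in state $s$, it moves to a state drawn from $K_i(s,\cdot)$. It is \emph{deterministic} if these kernels only have entries in $\{0,1\}$. When the samples are drawn independently from $p$, the states $(X_t)_{t\ge0}$ form a Markov chain with kernel $\sum_ip_iK_i$, started at $s_0$. We do not assume that this chain is irreducible.

\begin{definition}[Memory complexity]
\label{def:tester}
The \emph{acceptance probability} of a machine is
\[
a(p)\triangleq\lim_{T\to\infty}\frac1T\sum_{t<T}\sP(X_t\in U).
\]
The machine is an \emph{$(\eps,\delta)$-tester} if $a(u)\ge1-\delta$, and $a(p)\le\delta$ for every $\eps$-far $p$. We denote by $S(n,\eps,\delta)$ the smallest number of states of such a tester, and by $S_{\det}(n,\eps,\delta)$ the smallest number of states of a deterministic one.
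\end{definition}

\begin{theorem}
\label{thm:main}
For all $n\ge2$, $0<\eps\le1/10$ and $0<\delta\le1/3$, we have, with absolute constants,
\[
S(n,\eps,\delta)=\Theta\bigg(n+\frac{\sqrt{n\log(1/\delta)}+\log(1/\delta)}{\eps}\bigg).
\]
Moreover $S_{\det}(n,\eps,\delta)=\Theta(n+\sqrt n/\eps)$, with constants depending only on $\delta$.
\end{theorem}

This theorem is the combination of Theorems~\ref{thm:randomized}, \ref{thm:deterministic} and~\ref{thm:lower} below. From now on the parameters are in the range above, and we set $L=\log(1/\delta)\ge1$.

\subsection{Invariant measures as flows}
\label{sec:flows}
Let $P$ be an irreducible kernel over a finite set, with invariant measure $F$. The quantity $F(s)P(s,s')$ is the \emph{flow} along the edge $s\to s'$. If $\sigma$ is the first return time to $s_0$, then the state visited just before this return has distribution
\begin{equation}
\sP_{s_0}(X_{\sigma-1}=x)=\frac{F(x)P(x,s_0)}{F(s_0)}.
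\label{eq:terminating}
\end{equation}
This is the \emph{terminating state probability} of \citet[Theorem~2.2 and Lemma~C.1]{deleu2023}.

\paragraph{Cutting trajectories at a set.} We will also cut trajectories at a non-empty set of states $Z$. Let $\tau_Z=\inf\{t\ge0\mid X_t\in Z\}$, and let
\[
G_Z(x,s)\triangleq\E_x\Big[\sum_{t<\tau_Z}\one(X_t=s)\Big].
\]
The flow through a state outside of $Z$ is carried by excursions that start in $Z$:
\begin{equation}
\forall s\notin Z,\qquad F(s)=\sum_{z\in Z}F(z)\,(PG_Z)(z,s).
\label{eq:excursions}
\end{equation}
This classical identity is recalled in Appendix~\ref{app:excursions}. It shows that the following is a probability distribution over $z\in Z$.

\begin{definition}[Backward terminating probability]
\label{def:backward}
For $z\in Z$, we set
\[
w_Z(z\mid s)\triangleq\frac{F(z)\,(PG_Z)(z,s)}{F(s)}\quad\text{if }s\notin Z,
\qquad
w_Z(z\mid s)\triangleq\one(z=s)\quad\text{if }s\in Z.
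\]
\end{definition}

In words, $w_Z(\cdot\mid s)$ is the distribution of the state at which we stop if we run the stationary chain backward in time from $s$ until it reaches $Z$.

\section{Construction of Optimal Testers}
\label{sec:upper}
The tester of \citet{berg2022} runs a sequence of binary tests, each with a counter long enough to detect a bias of order $\eps$ reliably. We also use one counter per test, but our counters are much shorter, and their evidence is accumulated by the invariant measure.

\subsection{Ladders of terminating tests}
Fix an integer $h\ge1$, and consider two disjoint events that can be observed at each step, with probabilities $\alpha$ and $\beta$. A \emph{race} is a counter that starts at $0$, increases on the first event, decreases on the second, and ends when it reaches $\pm h$. A \emph{rung} plays this race twice. It exits \emph{upward} if the two outcomes differ, and \emph{downward} if they agree. This is a collision test in the spirit of \citet{goldreich2000}, applied to the outcome of a race. A rung has $3(2h-1)$ states, since the second race must remember the outcome of the first.

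\begin{definition}[Ladder]
A \emph{ladder} consists of a bottom state $s_0$ at level $0$, rungs at levels $1,\dots,M$, and a top state $s_*$ at level $M+1$. A rung that exits upward (downward) starts the next (previous) level. At each step, $s_0$ starts rung $1$ with probability $\eta_0>0$, and $s_*$ starts rung $M$ with probability $\eta_*>0$. Otherwise these two states do not move.
\end{definition}

\begin{proposition}
\label{prop:ladder}
Suppose that rung $j$ has probabilities $\alpha_j,\beta_j>0$ and mean duration $T_j$. Let $F$ be the invariant distribution of the ladder, and $\varphi_j$ the total flow from level $j$ to level $j+1$. Then for $1\le j\le M$,
\[
\varphi_j=\frac{\varphi_{j-1}}{\cosh\big(h\log(\alpha_j/\beta_j)\big)},
\qquad
F(\text{rung }j)=(\varphi_{j-1}+\varphi_j)\,T_j .
\]
Moreover $F(s_0)=\varphi_0/\eta_0$ and $F(s_*)=\varphi_M/\eta_*$. If $\alpha_j=\beta_j$, then $T_j=h^2/\alpha_j$.
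\end{proposition}

A bias of either sign therefore reduces the flow. If $n$ rungs each see a relative bias of order $\eps\le 1/h$, then the logarithm of the flow drops by an amount of order $nh^2\eps^2$ along the ladder. A height $h$ of order $1+1/(\eps\sqrt n)$ is enough for a constant drop.

\subsection{Randomized and deterministic testers}
A randomized machine can compare each $p_i$ with $1/n$, and can hold its decision in the two end states.

\begin{theorem}
\label{thm:randomized}
There is an $(\eps,\delta)$-tester with $S=O\big(n+(\sqrt{nL}+L)/\eps\big)$ states. Moreover, for some $t_0=O(nS^2/\delta)$, its probability of error is at most $\delta$ at every time $t\ge t_0$.
\end{theorem}

A deterministic machine has no internal coin of bias $1/n$. Instead, we compare $p_i$ with $p_j$ along the edges of an expander, and hold the decision in additional rungs.

\begin{theorem}
\label{thm:deterministic}
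There is a deterministic $(\eps,\delta)$-tester with $O\big((n+\sqrt n/\eps)\,L/\delta\big)$ states.
\end{theorem}

The proofs of these three statements are given in Appendix~\ref{app:upper}.

\section{Lower Bound via Regeneration}
\label{sec:lower}
We use the paired perturbations of \citet{paninski2008}. Let $d=\lfloor n/2\rfloor$, and for $\theta\in[-\frac12,\frac12]^d$ let
\[
p_\theta(2j-1)=\frac{1+\theta_j}{n},\qquad p_\theta(2j)=\frac{1-\theta_j}{n},
\]
with $p_\theta(n)=1/n$ if $n$ is odd. Then $\TV(p_\theta,u)=\|\theta\|_1/n$. The vector $\theta$ will be chosen as a function of the machine.

\subsection{Wrapping around a tester}
\label{sec:wrap}
Take an $(\eps,\delta)$-tester, and delete the states that cannot be reached from $s_0$. We turn it into a GFlowNet with two new terminating states $\oplus$ and $\ominus$. Fix $\gamma\in(0,1)$. At each step, with probability $\gamma$, the machine moves to $\oplus$ if its current state is accepting, and to $\ominus$ if it is not. Otherwise it reads a sample as usual. Following \citet{deleu2023}, we close the loop by sending both terminating states to $s_0$.

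Let $N\le|\gS|+2$ be the number of states of this chain, and $P_\theta$ its kernel under $p_\theta$. A tester can reach both accepting and rejecting states, so $P_\theta$ is irreducible. We have $P_\theta=P_0+\sum_j\theta_jA_j$, where $A_j=(1-\gamma)(K_{2j-1}-K_{2j})/n$, extended by zeros at $\oplus$ and $\ominus$. Since $p_\theta\ge1/(2n)$, for all states $x$ and $y$,
\begin{equation}
\sum_{y'}A_j(x,y')=0,\qquad\sum_{j=1}^d|A_j(x,y)|\le2P_\theta(x,y).
\label{eq:domination}
\end{equation}
Let $F_\theta$ be the invariant measure such that $F_\theta(\ominus)=1$. By \eqref{eq:terminating},
\[
\psi(\theta)\triangleq\log F_\theta(\oplus)
\]
is the log-odds of terminating at $\oplus$. This is a smooth function of $\theta$, and it inherits the guarantee of the tester.

\begin{proposition}
\label{prop:gap}
If $\gamma$ is small enough, then $\psi(0)-\psi(\theta)\ge L$ for all $\theta$ such that $p_\theta$ is $\eps$-far.
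\end{proposition}

\subsection{Regeneration at a random set of states}
Fix $\theta$, which we drop from the notation, and let $\ell_s=\nabla\log F_\theta(s)\in\sR^d$. For a non-empty set $Z$ and a state $s\notin Z$, we define the \emph{influence} of a state $x$ on $s$ as the vector
\[
c_Z(x,s)\triangleq\frac{F(x)}{F(s)}\Big((A_jG_Z)(x,s)\Big)_{1\le j\le d}.
\]
The next lemma says that $\ell_s$ is an average of the gradients on $Z$, plus one influence per state. The influence of $x$ is controlled by the probability that the backward trajectory from $s$ meets $x$ no later than $Z$, however many times it then revisits $x$.

\begin{lemma}
\label{lem:influence}
For all $s\notin Z$ and all $x$,
\[
\ell_s=\sum_{z\in Z}w_Z(z\mid s)\,\ell_z+\sum_{x'}c_Z(x',s),
\qquad
\|c_Z(x,s)\|_1\le4\,w_{Z\cup\{x\}}(x\mid s).
\]
\end{lemma}

Taking $Z=\{\ominus\}$ and $s=\oplus$ gives
\begin{equation}
\|\nabla\psi\|_1\le4N,
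\label{eq:gradient}
\end{equation}
which is a form of the sensitivity bounds of \citet{hellman1970} and \citet{ocinneide1993}. We gain by taking $Z$ at random, because a trajectory meets a random set of $k$ states after seeing about $N/k$ distinct states.

\begin{proposition}
\label{prop:lowrank}
For every integer $k\ge1$, there is a subspace $W\subseteq\sR^d$ of dimension at most $k$ such that $\sum_s\operatorname{dist}(\ell_s,W)\le4N^2/k$, where the distance is Euclidean.
\end{proposition}

\subsection{Curvature of the terminating probability}
Up to a term of rank one, the Hessian of $\psi$ is a sum over the states $s$ of the product of $\ell_s$ with a vector of bounded norm. Proposition~\ref{prop:lowrank} then yields our main inequality.

\begin{theorem}
\label{thm:curvature}
For every $\theta\in[-\frac12,\frac12]^d$ and every integer $k\ge1$, any subspace of $\sR^d$ of dimension at least $2k+1$ contains a unit vector $v$ such that
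\[
\big|v^\top\nabla^2\psi(\theta)\,v\big|\le32\,(N/k)^2 .
\]
\end{theorem}

In other words, to be curved in $k$ directions at once, a machine can do no better, up to constants, than to divide its states between $k$ separate counters. We then look for a far distribution by maximizing $\psi$ plus a small quadratic term over a cube. Theorem~\ref{thm:curvature} forces half of the coordinates of the maximizer to lie on the boundary, much as in the rounding argument of \citet{beck1981}.

\begin{theorem}
\label{thm:lower}
Every $(\eps,\delta)$-tester has $\Omega\big(n+(\sqrt{nL}+L)/\eps\big)$ states.
\end{theorem}

All the statements of this section are proved in Appendix~\ref{app:lower}.

\section{Comparison with existing bounds}
\label{sec:comparison}
Table~\ref{tab:comparison} places our results next to those of \citet{berg2022}. Two of the three terms in our lower bound rest on known arguments, which we include for completeness. The term $n$ follows their idea of changing $p$ without changing the invariant measure, and the term $L/\eps$ goes back to \citet{hellman1970}. The term $\sqrt{nL}/\eps$, the curvature inequality behind it, and the matching testers are the contributions of this paper.

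\begin{table}[ht]
\centering
\caption{Number of states needed to test uniformity. In the second row, both bounds hold for deterministic as well as randomized machines.}
\label{tab:comparison}
\begin{tabular}{llcc}
\toprule
 & Error & Lower bound & Upper bound\\
\midrule
\citet{berg2022} & constant & $n+1/\eps$ & $n\log n/\eps$\\
Theorem~\ref{thm:main} & constant & $n+\sqrt n/\eps$ & $n+\sqrt n/\eps$\\
Theorem~\ref{thm:main} (randomized) & $e^{-L}$ & $n+(\sqrt{nL}+L)/\eps$ & $n+(\sqrt{nL}+L)/\eps$\\
\bottomrule
\end{tabular}
\end{table}

With unlimited memory, the sample complexity of the problem is $m=\Theta\big((\sqrt{nL}+L)/\eps^2\big)$ \citep{diakonikolas2018}. Theorem~\ref{thm:main} can therefore be written as $S=\Theta(n+\eps m)$. For a single coin, it is classical that a counter with $L/\eps$ states replaces $L/\eps^2$ samples. The same factor $\eps$ thus holds over any alphabet, once an additive cost of $n$ states has been paid.

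The result also extends to testing equality to a known distribution $q$ over $[n]$. \citet{goldreich2016} gave a randomized map from $[n]$ to $[6n]$ that sends $q$ to the uniform distribution, and any distribution at distance at least $\eps$ from $q$ to one at distance at least $\eps/3$ from uniform. This map acts on one sample at a time, so it can be absorbed into the kernels $K_i$. The first formula of Theorem~\ref{thm:main} is therefore also the memory complexity of identity testing by randomized machines, in the worst case over $q$.

Finally, we have only minimized memory. Our randomized tester becomes reliable after $O(nS^2/\delta)$ samples, and we do not claim that this is optimal; tradeoffs between the two resources are studied by \citet{diakonikolas2019}. We also leave open the optimal dependence on $\delta$ for deterministic machines.

\newpage
\appendix
\numberwithin{equation}{section}
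\noindent{\LARGE\textbf{Appendix}}

\section{Flow matching outside of a set}
\label{app:excursions}
Identity \eqref{eq:excursions} is standard \citep[Chapter~10]{meyn1993}. It is the case $\mu=F$, $\nu=0$ of the following lemma. We allow a source term $\nu$ in order to apply the lemma to the derivatives of $F$ as well.

\begin{lemma}
\label{lem:source}
Let $P$ be an irreducible kernel over a finite set, and $Z$ a non-empty set of states. If two signed measures satisfy $\mu(s)=(\mu P)(s)+\nu(s)$ for all $s\notin Z$, then
\[
\forall s\notin Z,\qquad\mu(s)=\sum_{z\in Z}\mu(z)\,(PG_Z)(z,s)+(\nu G_Z)(s).
\]
\end{lemma}

\begin{proof}
Let $Y$ be the complement of $Z$. In block notation, the assumption reads $\mu_Y(I-P_{YY})=\mu_ZP_{ZY}+\nu_Y$. By irreducibility, the series $\sum_{t\ge0}P_{YY}^t$ converges to $(I-P_{YY})^{-1}$. This is the restriction of $G_Z$ to $Y\times Y$, and $G_Z$ vanishes elsewhere.
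\end{proof}

\section{Proofs}

\subsection{Upper bounds}
\label{app:upper}

\begin{lemma}
\label{lem:cosh}
For $x\ge0$, we have $\log\cosh x\ge\frac14\min(x,x^2)$. For any real vector $(x_e)$, we have $\sum_e\log\cosh x_e\ge\|x\|_2-\log2$.
\end{lemma}

\begin{proof}
The function $f(t)=\log\cosh\sqrt t$ vanishes at $0$, and it is concave because its derivative $\tanh(\sqrt t)/(2\sqrt t)$ decreases. Hence $\log\cosh x\ge x^2\log\cosh1$ for $x\le1$. For $x\ge1$, the convexity of $\log\cosh$ gives $\log\cosh x\ge x\log\cosh1$. The first claim follows since $\log\cosh1>1/4$. The function $f$ is also subadditive, so that $\sum_ef(x_e^2)\ge\log\cosh\|x\|_2\ge\|x\|_2-\log2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ladder}]
The ladder is irreducible. By invariance, the flows in the two directions across any cut are equal, so the flow from level $j+1$ to level $j$ is also $\varphi_j$. This gives the values of $F(s_0)$ and $F(s_*)$.

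A total flow $\varphi_{j-1}+\varphi_j$ enters rung $j$, all of it at the starting state $e_j$ of the rung. We apply \eqref{eq:excursions}, with $Z$ the complement of the rung, and get $F(s)=(\varphi_{j-1}+\varphi_j)G_Z(e_j,s)$ for every $s$ in the rung. Summing over $s$ gives the mass of the rung. The same identity shows that the two outgoing flows $\varphi_{j-1}$ and $\varphi_j$ are proportional to the probabilities of exiting downward and upward. By the gambler's ruin formula, a race ends at $+h$ with probability $r=\alpha_j^h/(\alpha_j^h+\beta_j^h)$. Therefore
\[
\frac{\varphi_{j-1}}{\varphi_j}=\frac{r^2+(1-r)^2}{2r(1-r)}=\cosh\big(h\log(\alpha_j/\beta_j)\big).
\]
If $\alpha_j=\beta_j$, each of the two races makes $h^2$ moves on average, and each move takes $1/(2\alpha_j)$ steps on average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:randomized}]
We use a ladder with $n$ rungs, whose only accepting state is $s_*$. In rung $i$, the machine flips a fair coin at each step. On heads, it increases the counter if the sample is $i$. On tails, it decreases the counter with probability $1/n$. Thus $\alpha_i=p_i/2$ and $\beta_i=1/(2n)$. We choose
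\[
h=\bigg\lceil\frac{4\sqrt{L/n}+16L/n}{\eps}\bigg\rceil,\qquad
\eta_0=\frac1{4n^2h^2},\qquad\eta_*=\frac{\delta\eta_0}{4}.
\]
The number of states is $S=3n(2h-1)+2$, which has the required order. We will use twice that, by invariance, the kernel $P$ of the ladder satisfies
\begin{equation}
P^t(x,B)\le F(B)/F(x)
\label{eq:anytime}
\end{equation}
for every state $x$, every set $B$ and every $t$.

Suppose that $p$ is $\eps$-far. If $p_i=0$ for some $i$, then rung $i$ never exits upward and the machine never accepts. Otherwise, note that $|\log x|\ge(1-x)^+$ and that $\frac1n\sum_i(1-np_i)^+=\TV(p,u)$. Jensen's inequality and Lemma~\ref{lem:cosh} give
\[
\log\frac{\varphi_0}{\varphi_n}=\sum_{i=1}^n\log\cosh\big(h\log(np_i)\big)\ge n\log\cosh(h\eps)\ge4L.
\]
Hence $F(s_*)/F(s_0)\le(4/\delta)\,\delta^4\le\delta$. By \eqref{eq:anytime}, the machine accepts with probability at most $\delta$ at every time.

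Suppose now that $p=u$. All the flows $\varphi_j$ have a common value $\varphi$, and $T_j=2nh^2$. The rejecting states have total mass $\varphi/\eta_0+4n^2h^2\varphi=2\varphi/\eta_0=(\delta/2)F(s_*)$. By \eqref{eq:anytime} and the strong Markov property, the probability of rejecting at time $t$ is at most $\delta/2+\sP(\tau_{\{s_*\}}>t)$. The successive levels form a simple random walk reflected at $0$. Before reaching level $n+1$, this walk makes on average $n+1$ visits to level $0$, and $n(n+1)$ visits to the rungs. Therefore
\[
\E\big[\tau_{\{s_*\}}\big]=\frac{n+1}{\eta_0}+n(n+1)\cdot2nh^2\le9n^3h^2 .
\]
We conclude by Markov's inequality, with $t_0=18n^3h^2/\delta=O(nS^2/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deterministic}]
For every $n\ge2$, there is a connected multigraph on $[n]$, without loops and with a set $E$ of $m=O(n)$ edges, such that
\begin{equation}
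\sum_{\{i,j\}\in E}(y_i-y_j)^2\ge\|y\|_2^2\qquad\text{whenever }\sum_iy_i=0 .
\label{eq:expander}
\end{equation}
Indeed, there are graphs of every size with bounded degree and spectral gap bounded below \citep[e.g.,][]{alon2021}, and it suffices to repeat each edge a constant number of times.

We use a ladder with $\eta_0=\eta_*=1$ and $h=\lceil5L(1+2/(\eps\sqrt n))\rceil$. A rung \emph{compares $i$ and $j$} if its two events are that the sample is $i$, and that the sample is $j$. From bottom to top, the ladder has
\begin{enumerate}
\item $m$ rungs comparing $1$ and $2$;
\item one rung comparing $i$ and $j$ for each edge $\{i,j\}\in E$;
\item $m'=\lceil3m/\delta\rceil$ rungs comparing $1$ and $2$.
\end{enumerate}
The accepting states are those of the third group. This machine is deterministic, and it has $O(nh/\delta)$ states, as required.

If $p=u$, all the rungs have the same mass $2\varphi nh^2$, and the two end states have total mass $2\varphi$. The rejecting states then have mass at most $(2m+1)/m'\le\delta$.

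Suppose that $p$ is $\eps$-far. If $p$ has a zero entry, then by connectivity some edge has exactly one endpoint of probability zero. Its rung never exits upward, so the machine never accepts. Otherwise, let $y_i=\log p_i-\frac1n\sum_j\log p_j$. We claim that
\begin{equation}
\|y\|_2\ge\min\big(1,\eps\sqrt n/2\big).
\label{eq:logfar}
\end{equation}
Assume that $\|y\|_2\le1$, and let $q_i=e^{y_i}/n$. Since $p=q/\|q\|_1$, we have $\|p-q\|_1=|1-\|q\|_1|\le\|q-u\|_1$. Using $|e^x-1|\le2|x|$ for $|x|\le1$, we get
\[
\eps\le\TV(p,u)\le\|q-u\|_1\le2\|y\|_1/n\le2\|y\|_2/\sqrt n,
\]
which proves the claim. Proposition~\ref{prop:ladder}, Lemma~\ref{lem:cosh}, \eqref{eq:expander} and \eqref{eq:logfar} now give
\[
\log\frac{\varphi_m}{\varphi_{2m}}=\sum_{\{i,j\}\in E}\log\cosh\big(h(y_i-y_j)\big)\ge h\|y\|_2-\log2\ge4L.
\]
The sequence $(\varphi_j)$ is non-increasing, and the rungs of the first and third groups have a common mean duration $T$. The first group thus has mass at least $2m\varphi_mT$, and the third has mass at most $2m'\varphi_{2m}T$. The former mass is at most $1$, so the latter is at most $(m'/m)\,\delta^4\le4\delta^3\le\delta$.
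\end{proof}

\subsection{Lower bound}
\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
Differentiating $F=FP$ gives $\partial_jF=(\partial_jF)P+FA_j$. We apply Lemma~\ref{lem:source} with $\mu=\partial_jF$ and $\nu=FA_j$, and divide by $F(s)$. This is the first identity.

For the inequality, let $g=G_Z(\cdot,s)$. By \eqref{eq:domination},
\[
\|c_Z(x,s)\|_1\le\frac{2F(x)}{F(s)}\,D(x),\qquad\text{where }D(x)=\sum_yP(x,y)\,|g(y)-g(x)|.
\]
There are three cases.
\begin{enumerate}
\item If $x\in Z$, then $g(x)=0$ and $D(x)=(PG_Z)(x,s)$. The bound above is $2w_Z(x\mid s)$.
\item If $x=s$, then $g(y)\le g(s)$ for all $y$, and $D(s)=g(s)-(Pg)(s)=1$. The bound above is $2=2w_{Z\cup\{s\}}(s\mid s)$.
\item Otherwise $g(x)=(Pg)(x)$, so that $D(x)=2\sum_yP(x,y)(g(y)-g(x))^+$. The strong Markov property at the first visit to $x$ gives $g(y)\le G_{Z\cup\{x\}}(y,s)+g(x)$. Hence $D(x)\le2(PG_{Z\cup\{x\}})(x,s)$, and the bound above is at most $4w_{Z\cup\{x\}}(x\mid s)$.\qedhere
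\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $(X_t)$ be the chain of the original tester under $p_\theta$. The probability of terminating at $\oplus$ is
\[
a_\gamma(\theta)=\sum_{t\ge0}\gamma(1-\gamma)^t\,\sP(X_t\in U)=\frac1{1+e^{-\psi(\theta)}},
\]
where the second equality is \eqref{eq:terminating}. Since Ces\`aro convergence implies Abel convergence, $a_\gamma(\theta)\to a(p_\theta)$ as $\gamma\to0$. By \eqref{eq:gradient}, the functions $a_\gamma$ are Lipschitz with a constant that does not depend on $\gamma$. The convergence is therefore uniform on $[-\frac12,\frac12]^d$. For any $\delta'\in(\delta,1/2)$ and all small enough $\gamma$, we thus have $a_\gamma(0)\ge1-\delta'$, and $a_\gamma(\theta)\le\delta'$ whenever $p_\theta$ is $\eps$-far. For such $\theta$,
\[
\psi(0)-\psi(\theta)\ge2\log\frac{1-\delta'}{\delta'} .
\]
Since $(1-\delta)^2>\delta$, the right-hand side exceeds $L$ when $\delta'$ is close enough to $\delta$.
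\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lowrank}]
For a set of states $Z$, let $W_Z$ be the span of $\{\ell_z\mid z\in Z\}$. If $k\ge N$, we take $Z$ to be the set of all states. Otherwise, let $Z$ be a uniformly random set of $k$ states. By Lemma~\ref{lem:influence}, and since $\|\cdot\|_2\le\|\cdot\|_1$,
\[
\operatorname{dist}(\ell_s,W_Z)\le4\sum_xw_{Z\cup\{x\}}(x\mid s)=4+4\sum_{x\notin Z}w_{Z\cup\{x\}}(x\mid s).
\]
This also holds for $s\in Z$, where the distance is zero. We now group the terms according to $Z'=Z\cup\{x\}$, as in the sampling lemma of \citet{gartner2001}. Each $w_{Z'}(\cdot\mid s)$ is a probability distribution, so
\[
\E\sum_{x\notin Z}w_{Z\cup\{x\}}(x\mid s)
=\binom Nk^{-1}\sum_{|Z'|=k+1}\ \sum_{x\in Z'}w_{Z'}(x\mid s)
=\binom Nk^{-1}\binom N{k+1}=\frac{N-k}{k+1}.
\]
It follows that $\E\operatorname{dist}(\ell_s,W_Z)\le4(N+1)/(k+1)\le4N/k$ for every $s$. We sum over $s$, and choose a set $Z$ for which the sum is at most its expectation.
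\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curvature}]
Let dots denote derivatives in a direction $v$, and let $A_v=\sum_jv_jA_j$. Since $P_\theta$ is affine in $\theta$, differentiating $F=FP$ twice gives $\ddot F=\ddot FP+2\dot FA_v$. Our normalization implies $\ddot F(\ominus)=0$. Lemma~\ref{lem:source} with $Z=\{\ominus\}$ then yields
\[
\ddot F(\oplus)=2\sum_x\dot F(x)\,(A_vG_{\{\ominus\}})(x,\oplus).
\]
Let $b_x=c_{\{\ominus\}}(x,\oplus)$, so that $\|b_x\|_2\le4$ by Lemma~\ref{lem:influence}. Using $\dot F(x)=F(x)\langle\ell_x,v\rangle$, we obtain
\begin{equation}
v^\top\nabla^2\psi\,v
=\frac{\ddot F(\oplus)}{F(\oplus)}-\bigg(\frac{\dot F(\oplus)}{F(\oplus)}\bigg)^2
=2\sum_x\langle\ell_x,v\rangle\langle b_x,v\rangle-\langle\ell_\oplus,v\rangle^2 .
\label{eq:hessian}
\end{equation}

Take $W$ from Proposition~\ref{prop:lowrank}, and let $r_x$ be the component of $\ell_x$ orthogonal to $W$. A subspace of dimension at least $2k+1$ contains orthonormal vectors $v_1,\dots,v_k$ that are orthogonal to both $W$ and $\ell_\oplus$. By \eqref{eq:hessian} and the inequalities of Cauchy--Schwarz and Bessel,
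\[
\sum_{i=1}^k\big|v_i^\top\nabla^2\psi\,v_i\big|
\le2\sum_x\sum_{i=1}^k|\langle r_x,v_i\rangle|\,|\langle b_x,v_i\rangle|
\le2\sum_x\|r_x\|_2\|b_x\|_2\le\frac{32N^2}{k}.
\]
One of the $k$ terms on the left is therefore at most $32N^2/k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\gamma$ as in Proposition~\ref{prop:gap}. Since $N\le3|\gS|$, it is enough to bound $N$ from below. Let $\rho=5\eps\le1/2$ and $C=[-\rho,\rho]^d$.

\emph{The term $L/\eps$.} For $\theta=(\rho,\dots,\rho)$, we have $\TV(p_\theta,u)=d\rho/n>\eps$, because $d\ge n/3$. Proposition~\ref{prop:gap} and \eqref{eq:gradient} give $L\le4N\rho$, that is $N\ge L/(20\eps)$. Since $L\ge1$, this proves the theorem when $n<8$.

Assume from now on that $n\ge8$, so that $d\ge4$ and $d\ge4n/9$. We call a coordinate $j$ of $\theta\in C$ \emph{free} if $|\theta_j|<\rho$. If $\theta$ has at most $d/2$ free coordinates, then $\TV(p_\theta,u)\ge d\rho/(2n)>\eps$, and consequently
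\begin{equation}
\psi(0)-\psi(\theta)\ge L.
\label{eq:saturated}
\end{equation}

\emph{The term $n$.} The points $\theta\in C$ such that $\sum_j\theta_jF_0A_j=0$ form a non-empty polytope, cut out of $C$ by $N$ linear equations. A vertex $\theta$ of this polytope has at most $N$ free coordinates. The measure $F_0$ is invariant for $P_\theta$, so $\psi(\theta)=\psi(0)$. In view of \eqref{eq:saturated}, we must have $N>d/2\ge2n/9$.

\emph{The term $\sqrt{nL}/\eps$.} Let $k=\lfloor d/4\rfloor\ge d/7$ and $\Lambda=17(N/k)^2$. Let $\theta$ maximize $\psi(\theta)+\Lambda\|\theta\|_2^2$ over $C$. For every unit vector $v$ supported on the free coordinates of $\theta$, the second-order condition at a maximum gives
\[
v^\top\nabla^2\psi(\theta)\,v\le-2\Lambda=-34(N/k)^2 .
\]
By Theorem~\ref{thm:curvature}, there are at most $2k\le d/2$ free coordinates, so \eqref{eq:saturated} applies. Comparing the values of the objective at $\theta$ and at $0$, we conclude that
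\[
L\le\psi(0)-\psi(\theta)\le\Lambda d\rho^2\le\frac{17\cdot49\cdot25\,N^2\eps^2}{d}\le\frac{(220\,N\eps)^2}{n}.
\]
Hence $N\ge\sqrt{nL}/(220\,\eps)$. Averaging the three bounds on $N$ proves the theorem.
\end{proof}

\end{document}
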